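\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Comp}[1]{\textup{#1-\textsc{Completion}}}

\title{Fair and Efficient Completion:\\ Tight Envy Bounds for Binary Valuations and Three Open Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{completion} problem, some indivisible goods are frozen with particular agents, and the rest must be allocated so that the outcome is fair and efficient. Prakash HV, Igarashi, and Vaish proved that, for binary additive valuations, it is NP-complete to decide whether some completion is envy-free up to one good (EF1). We strengthen this to a tight gap. For $n$ agents with such valuations, it is NP-hard to distinguish instances with an envy-free and Pareto optimal (PO) completion from instances in which no completion is envy-free up to $c\sqrt n$ goods, where $c>0$ is a constant. Conversely, a randomized polynomial-time algorithm comes within $O(\sqrt n)$ goods of the best completion.

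We also settle the three completion problems left open in their classification. For lexicographic valuations, combining PO with either EF1 or maximin share fairness (MMS) is NP-complete, even with a \emph{single} frozen good. For general additive valuations, MMS+PO completion is $\Sigma_2^p$-complete even for two agents, and so is EF1+PO completion.
\end{abstract}

\section{Introduction}

A division of goods seldom starts from scratch. A will may name the heir to the house, or a contract may already have placed a machine with one of the partners. Prakash HV, Igarashi, and Vaish~\cite{PIV} model such commitments by a \emph{frozen} partial allocation, and ask whether it can be completed fairly and efficiently. Their first main theorem says that the question is NP-complete for EF1, even if all values are $0$ or $1$ and the frozen allocation is Pareto optimal.

This theorem leaves open how serious the obstacle is. It is consistent with an efficient algorithm that achieves envy-freeness up to \emph{two} goods whenever an EF1 completion exists. We show that such an algorithm does exist for lexicographic valuations. For binary valuations, however, the number of goods that an efficient algorithm must concede grows as the square root of the number of agents.

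A second question concerns efficiency. Three completion problems remain unclassified in~\cite{PIV}, and all involve Pareto optimality: EF1+PO and MMS+PO for lexicographic valuations, and MMS+PO for additive valuations. We determine the complexity of all three.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Valuations} & \textbf{Problem} & \textbf{In \cite{PIV}} & \textbf{This paper}\\
\hline
Binary additive & EF1, EF1+PO & NP-c & EF$(k^*+c\sqrt n)$ is NP-hard (Th.~\ref{thm:gap})\\
 & & & EF$(k^*+O(\sqrt n))$ in randomized poly.\ time (Th.~\ref{thm:alg})\\
\hline
Lexicographic & EF1+PO & open & NP-c with one frozen good (Cor.~\ref{cor:lex})\\
 & MMS+PO & open & NP-c with one frozen good (Cor.~\ref{cor:lex})\\
 & EF1 & NP-c & EF$(k^*+1)$ in poly.\ time (Th.~\ref{thm:lexalg})\\
\hline
General additive & MMS+PO & open & $\Sigma_2^p$-c for two agents (Th.~\ref{thm:sigma})\\
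 & EF1+PO, Prop1+PO & NP-h & $\Sigma_2^p$-c for two agents (Th.~\ref{thm:sigma})\\
\hline
\end{tabular}
\caption{Earlier and new results for the completion problem. EF$k$ is envy-freeness up to $k$ goods, and $k^*$ is the least $k$ for which an EF$k$ completion exists.}
\label{tab}
\end{table}

\paragraph{Our Contributions.}
Table~\ref{tab} gives an overview.
\begin{itemize}
\item For \emph{binary additive} valuations, it is NP-hard to achieve envy-freeness up to $c\sqrt n$ goods, even when an envy-free and PO completion exists. A randomized algorithm matches this bound up to a constant factor, and its output is PO whenever the frozen allocation is. If each unallocated good is approved by at most $d$ agents, both bounds hold with $\sqrt d$ in place of $\sqrt n$, the upper bound being in the real-RAM model.

\item For \emph{lexicographic} valuations, one frozen good makes EF1+PO and MMS+PO completion NP-complete. With $m$ goods, hardness persists if EF1 is relaxed to the removal of $(1-\varepsilon)m$ goods, or if MMS is relaxed by a factor of $2^{(1-\varepsilon)m}$. Without PO, one can efficiently come within one good of the optimal envy bound.

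\item For \emph{general additive} valuations, combining PO with EF1, MMS, or proportionality up to one good (Prop1) is $\Sigma_2^p$-complete. This holds for two agents whose frozen allocation is envy-free and PO.
\end{itemize}

\paragraph{Related Work.}
The closest work is~\cite{PIV}, whose model we use. Deligkas et al.~\cite{DEG} study the parameterized complexity of envy-free extensions, and Bentert et al.~\cite{BBD} study the elimination of envy by adding goods. Boehmer and Kreisel~\cite{BK} consider agents with initial utilities. To our knowledge, neither the approximation threshold nor the three open cases have been determined before.

Manurangsi and Suksompong~\cite{MS} used discrepancy theory to obtain $\sqrt n$ bounds, including a hardness gap, for goods shared by \emph{groups} of agents. Like theirs, our lower bound builds on Charikar, Newman, and Nikolov~\cite{CNN}. We show that one frozen bundle has the same effect on individual agents. Our upper bound is relative to the best completion, since frozen goods can force arbitrarily large envy. It combines the rounding method of Lov\'asz, Spencer, and Vesztergombi~\cite{LSV} with recent algorithms for the Beck--Fiala problem~\cite{BJ,GFL}.

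Without frozen goods, EF1+PO and MMS+PO allocations can be computed efficiently for lexicographic valuations~\cite{HSVX}. Our result for one frozen good is related to a theorem of Saban and Sethuraman~\cite{SS}: it is NP-complete to decide whether some Pareto optimal \emph{matching} assigns a given object to a given agent. In our setting, PO alone is easy~\cite[Theorem~10]{PIV}.

For additive valuations without frozen goods, the existence of an envy-free and PO allocation is $\Sigma_2^p$-complete~\cite{KBKZ}. Bu and Tao~\cite{BT} extend this to a constant number of agents, and show that the two-agent case is NP-complete. Gupta and Seetharaman~\cite{GS} prove that the existence of an MMS allocation is $\Delta_2^p$-complete. This implies $\Delta_2^p$-hardness of MMS+PO completion, which we raise to $\Sigma_2^p$-completeness.

\section{Preliminaries}

\paragraph{Problem instance.}
There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ goods. Agent $i$ has a nonnegative additive valuation $v_i$, with rational values encoded in binary. The \emph{frozen allocation} $F=(F_i)_{i\in N}$ consists of disjoint subsets of $M$, and $U=M\setminus\bigcup_iF_i$ is the set of \emph{unallocated} goods. An \emph{allocation} is a partition $A=(A_i)_{i\in N}$ of $M$. We call it a \emph{completion} if $F_i\subseteq A_i$ for all $i$. For a property $p$, the problem \Comp{$p$} asks whether some completion satisfies $p$.

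\paragraph{Fairness notions.}
For $k\ge0$, an allocation $A$ is EF$k$ if for all $i\ne j$ there is a set $S\subseteq A_j$ with $|S|\le k$ and $v_i(A_i)\ge v_i(A_j\setminus S)$. It is \emph{envy-free} if it is EF$0$. We write $k^*$ for the least integer $k\ge0$ such that an EF$k$ completion exists.

An allocation is Prop1 if each agent $i$ reaches $v_i(M)/n$ after adding at most one good to her bundle. The \emph{maximin share} of $i$ is $\mu_i=\max_B\min_jv_i(B_j)$, where $B$ ranges over all completions. Note that $\mu_i\le v_i(M)/n$. An allocation is $\alpha$-MMS if $v_i(A_i)\ge\alpha\mu_i$ for all $i$, and MMS if it is $1$-MMS.

\paragraph{Pareto optimality.}
An allocation $B$ \emph{dominates} $A$ if $v_i(B_i)\ge v_i(A_i)$ for all $i$, with at least one strict inequality. An undominated allocation is PO. As in the main definition of~\cite{PIV}, $B$ need not be a completion. We call $F$ PO if it is PO in the instance restricted to the frozen goods.

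\paragraph{Valuation classes.}
Valuations are \emph{binary} if $v_i(g)\in\{0,1\}$ for all $i$ and $g$. Agent $i$ \emph{approves} $g$ if $v_i(g)=1$. In this class, $A$ is EF$k$ if and only if $v_i(A_j)-v_i(A_i)\le k$ for all $i,j$. It is PO if and only if every good with an approver is held by an approver.

Valuations are \emph{lexicographic} if each agent $i$ has a strict ranking $\succ_i$ of $M$ such that
\begin{equation}\label{eq:lex}
v_i(g)>v_i(\{h:g\succ_ih\})\qquad\text{for all }g\in M.
\end{equation}
Our results hold for every choice of values satisfying~\eqref{eq:lex}. In this class, an allocation is PO if and only if it results from a \emph{picking sequence}~\cite{HSVX}, that is, a sequence of turns in each of which an agent takes her favorite remaining good.

\section{Binary Additive Valuations}\label{sec:bin}

\paragraph{Hardness of Approximate Envy-Freeness.}
Our first result strengthens Theorem~1 and Corollary~1 of~\cite{PIV}.

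\begin{theorem}\label{thm:gap}
There is a constant $c>0$ such that, for binary additive valuations, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] some completion is envy-free and PO;
\item[(ii)] no completion is EF$k$ for any $k\le c\sqrt n$.
\end{itemize}
For every fixed $d\ge5$, the same holds with $c\sqrt d$ in place of $c\sqrt n$ on instances in which each unallocated good has at most $d$ approvers. Both statements hold even when $F$ is PO and only one agent has frozen goods.
\end{theorem}

As in~\cite{PIV}, a frozen bundle forces the contested goods to go to designated color agents. Here there are two color agents, and they must take all but $2k$ of these goods. The other agents then test whether the resulting coloring has small discrepancy.

For a coloring $\chi\colon W\to\{\pm1\}$ and $S\subseteq W$, write $\chi(S)=\sum_{w\in S}\chi(w)$. We reduce from the following version of Guruswami's set splitting problem~\cite{Gur}.

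\begin{lemma}[{Spielman and Zhang~\cite[Lemma~3.2]{SZ}}]\label{lem:split}
There is a constant $\gamma>0$ with the following property. Given four-element sets $T_1,\dots,T_r\subseteq W$, with each element in at most three sets, it is NP-hard to distinguish \emph{yes-instances}, where some coloring has $\chi(T_q)=0$ for all $q$, from \emph{no-instances}, where every coloring has $\chi(T_q)\ne0$ for at least $\gamma r$ indices $q$.
\end{lemma}

The next lemma is the Hadamard amplification of~\cite{CNN}, applied in blocks so as to control degrees. A similar division into blocks appears in~\cite{SZ}. The proof is in Appendix~\ref{app:bin}.

\begin{lemma}\label{lem:amp}
Given an instance as in Lemma~\ref{lem:split} and a power of two $h\le r$, one can construct in polynomial time a list $\mathcal S$ of at most $20r$ subsets of $W$, all of even size, with each element in at most $3h$ of them. For a yes-instance, some coloring has $\chi(S)=0$ for all $S\in\mathcal S$. For a no-instance, every coloring has $|\chi(S)|\ge\sqrt{\gamma h/10}$ for some $S\in\mathcal S$.
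\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Construct $\mathcal S$ by Lemma~\ref{lem:amp}, with $h$ to be chosen below, and let $t=|W|$. The goods are the elements of $W$, a set $W'=\{w':w\in W\}$ of copies, a set $D$ of $t$ dummy goods, and a set $P_S$ of $|S|/2$ private goods for each $S\in\mathcal S$. The agents are:
\begin{itemize}
\item two color agents $1$ and $2$, who approve $W\cup W'\cup D$;
\item an agent $a_S$ for each $S\in\mathcal S$, who approves $S\cup P_S$;
\item a special agent $s$, who approves $D$.
\end{itemize}
Set $F_s=D$ and leave all other goods unallocated. Then $F$ is PO, $n\le20r+3\le23r$, and each unallocated good has at most $3h+2$ approvers.

First, suppose that $\chi(S)=0$ for all $S\in\mathcal S$. For each $w\in W$, give $w$ to agent $1$ and $w'$ to agent $2$ if $\chi(w)=1$, and do the reverse otherwise. Give $P_S$ to $a_S$. Every good is held by an approver, so the completion is PO. A color agent values the bundles of $1$, $2$, and $s$ at $t$, and all others at $0$. Agent $a_S$ values the bundles of $1$, $2$, and $a_S$ at $|S|/2$, and all others at $0$. Agent $s$ holds every good she approves. Hence the completion is envy-free.

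Now consider a no-instance, and let $A$ be an EF$k$ completion. Each color agent values $A_s$ at $t$ or more, so she holds at least $t-k$ goods of $W\cup W'$. The other agents therefore hold at most $2k$ of these goods in total. Thus $a_S$ has utility at most $|S|/2+2k$, and EF$k$ gives
\[
|S\cap A_1|\le |S|/2+3k,\qquad |S\cap A_2|\le |S|/2+3k.
\]
The second inequality implies $|S\setminus A_1|\le|S|/2+5k$. Put $\chi(w)=1$ for $w\in W\cap A_1$ and $\chi(w)=-1$ otherwise. For every $S\in\mathcal S$,
\[
\chi(S)=2|S\cap A_1|-|S|\le6k,\qquad -\chi(S)=2|S\setminus A_1|-|S|\le10k.
\]
By Lemma~\ref{lem:amp}, $k\ge\sqrt{\gamma h/1000}$.

For the first statement, let $h$ be the largest power of two with $h\le r$. Then $h>r/2\ge n/46$, so $k>c\sqrt n$ for $c=\sqrt{\gamma/46000}$. For the second, let $h$ be the largest power of two with $3h+2\le d$. Instances with $r<h$ can be solved by enumeration. Since $8h\ge6h+2>d$, we get $k>c\sqrt d$.
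\end{proof}

\paragraph{A Matching Algorithm.}
Call a completion \emph{non-wasteful} if every unallocated good with an approver goes to an approver. If $F$ is PO, then so is every non-wasteful completion.

\begin{theorem}\label{thm:alg}
Consider binary additive valuations in which each unallocated good has at most $d$ approvers, where $1\le d\le n$.
\begin{itemize}
\item[(a)] A randomized polynomial-time algorithm finds, with high probability, a non-wasteful completion that is EF$(k^*+O(\sqrt d+\log n))$, and hence EF$(k^*+O(\sqrt n))$.
\item[(b)] In the unit-cost real-RAM model, a deterministic polynomial-time algorithm finds a non-wasteful completion that is EF$(k^*+O(\sqrt d))$.
\end{itemize}
\end{theorem}

The algorithm rounds a fractional completion one binary digit at a time, following~\cite{LSV}. At each digit, it pairs up shares of the same good. A transfer within a pair affects at most $2d$ of the $n^2$ values $v_i(A_j)$, so the following results apply.

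\begin{lemma}[\cite{BJ,GFL}]\label{lem:BF}
Consider a set system on at most $p$ elements, where $p\ge2$ and each element lies in at most $t$ sets. One can find a coloring $\sigma$ with $|\sigma(R)|\le\beta$ for every set $R$, where
\begin{itemize}
\item[(a)] $\beta=O(\sqrt t+\log p)$, in randomized polynomial time;
\item[(b)] $\beta=O(\sqrt t)$, in deterministic polynomial time in the unit-cost real-RAM model.
\end{itemize}
\end{lemma}

Part (a) is the algorithmic Theorem~1.3 of Bansal and Jiang~\cite{BJ}, applied with the degree bound $\max\{t,\Theta(\log^2p)\}$. Its failure probability can be made exponentially small by repetition. Part (b) is due to Guo, Fang, and Lu~\cite{GFL}.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Goods without approvers can be assigned arbitrarily, so assume that each $g\in U$ has a nonempty set $N_g$ of approvers. A \emph{fractional completion} is a nonnegative vector $x=(x_{jg})_{j\in N,g\in U}$ with $\sum_jx_{jg}=1$ for all $g$ and $x_{jg}=0$ for $j\notin N_g$. Define
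\[
\bar v_{ij}(x)=v_i(F_j)+\sum_{g\in U}v_i(g)x_{jg}.
\]
Let $Q_k$ be the polytope of fractional completions with $\bar v_{ij}(x)-\bar v_{ii}(x)\le k$ for all $i\ne j$.

We claim that $Q_{k^*}\ne\emptyset$. Start from an EF$k^*$ completion. Whenever some $g\in U$ is held by a non-approver, divide it equally among $N_g$ instead. This changes no value for agents outside $N_g$. An agent in $N_g$ sees her own bundle gain $1/|N_g|$, and sees no bundle gain more. Thus no difference $\bar v_{ij}-\bar v_{ii}$ increases, which proves the claim.

By linear programming, find the least integer $k\in\{0,\dots,m\}$ with $Q_k\ne\emptyset$, and a vertex $x$ of $Q_k$. Then $k\le k^*$. On the variables $x_{jg}$ with $j\in N_g$, there are $|U|+n(n-1)$ constraints besides nonnegativity, so $x$ has at most that many positive coordinates. Each good accounts for at least one of them, and each divided good for at least two. Hence at most $n^2$ goods are divided, and $x$ has at most $2n^2$ non-integral coordinates. Integral coordinates will never change.

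Let $L=\lceil\log_2m\rceil$. Round each coordinate up or down to a multiple of $2^{-L}$, keeping the sum for each good equal to $1$. This is possible because, for each $g$, the fractional parts of the numbers $2^Lx_{jg}$ have an integer sum. Each $\bar v_{ij}$ changes by at most $m2^{-L}\le1$.

For $\ell=L,L-1,\dots,1$, we turn multiples of $2^{-\ell}$ into multiples of $2^{-(\ell-1)}$ as follows. For each $g$, the integers $2^\ell x_{jg}$ sum to $2^\ell$, so an even number of them are odd. Pair the corresponding agents arbitrarily, and record each pair once as an ordered triple $(g,j,j')$. There are at most $n^2$ triples. For $i,j\in N$, define two sets of triples:
\[
R^+_{ij}=\{(g,j,\cdot):i\in N_g\},\qquad R^-_{ij}=\{(g,\cdot,j):i\in N_g\}.
\]
Each triple lies in at most $2d$ of these sets. Obtain $\sigma$ from Lemma~\ref{lem:BF}, with $p=n^2$ and $t=2d$. For each triple $\tau=(g,j,j')$, add $2^{-\ell}\sigma(\tau)$ to $x_{jg}$ and subtract the same amount from $x_{j'g}$.

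The modified coordinates were odd multiples of $2^{-\ell}$ in $[0,1]$, so they become even multiples and stay in $[0,1]$. The sum for each good is preserved. Moreover, $\bar v_{ij}$ changes in absolute value by
\[
2^{-\ell}\,|\sigma(R^+_{ij})-\sigma(R^-_{ij})|\le2^{1-\ell}\beta.
\]

At the end, $x$ is integral and describes a non-wasteful completion. Each $\bar v_{ij}$ has changed by at most $1+2\beta$ in total, so this completion is EF$(k^*+2+4\beta)$. The two parts of Lemma~\ref{lem:BF} give the two parts of the theorem.
\end{proof}

\section{Lexicographic Valuations}

\paragraph{Fairness with Pareto Optimality.}
One reduction settles both open problems for this class, together with their approximate versions.

\begin{theorem}\label{thm:lex}
Fix $\varepsilon\in(0,1)$. For lexicographic valuations with exactly one frozen good, it is NP-hard to distinguish between the following cases:
\begin{itemize}
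\item[(i)] some completion is simultaneously EF1, MMS, and PO;
\item[(ii)] every PO completion violates EF$k$ for all $k\le(1-\varepsilon)m$, and violates $\alpha$-MMS for all $\alpha\ge2^{-(1-\varepsilon)m}$.
\end{itemize}
\end{theorem}

The frozen good divides any picking sequence into an early and a late part. Fairness will require $\binom\kappa2$ edges of a graph to be served early, while allowing only $\kappa$ vertices to be picked early. An edge can be served only after both of its endpoints are gone.

\begin{proof}
We reduce from \textsc{Clique}~\cite{GJ}. Let $G=(V,E)$ be a graph, let $\kappa$ be the required clique size, and put $q=\binom\kappa2$. We may assume that $3\le\kappa\le|V|$ and $q\le|E|$.

\emph{Construction.} There is a special agent $s$, a vertex agent $a_u$ for each $u\in V$, an edge agent $a_e$ for each $e\in E$, and $|V|-\kappa$ \emph{late} agents. Thus $n=2|V|+|E|-\kappa+1$. The goods are a good $z$, the vertices in $V$, a set $T$ of $q$ tokens, a set $R$ of $|V|-\kappa+|E|-q$ reserve goods, and a set $D$ of $K=2n\lceil1/\varepsilon\rceil$ dummy goods. Observe that
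\begin{equation}\label{eq:count}
|V\cup T\cup R|=n-1,\qquad m=n+K,\qquad K-n=m-2n\ge(1-\varepsilon)m.
\end{equation}
The only frozen good is $z$, and it belongs to $s$. The rankings are as follows, with an arbitrary order within each set:
\begin{align*}
s&:\quad D\succ T\succ\underline z\succ\text{rest},\\
a_u&:\quad u\succ z\succ R\succ D\succ\text{rest},\\
a_{\{u,w\}}&:\quad \{u,w\}\succ T\succ z\succ R\succ D\succ\text{rest},\\
\text{each late agent}&:\quad z\succ V\succ D\succ\text{rest}.
\end{align*}
A good is \emph{acceptable} to an agent $i\ne s$ if she ranks it above $D$.

\emph{A clique gives case (i).} Let $Q$ be a clique of size $\kappa$. Consider the following sequence of picks.
\begin{enumerate}
\item Agent $s$ takes all of $D$.
\item Each agent $a_u$ with $u\in Q$ takes $u$.
\item Each of the $q$ agents $a_e$ with $e\subseteq Q$ takes a token.
\item Agent $s$ takes $z$.
\item Each late agent takes a vertex of $V\setminus Q$.
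\item Each remaining vertex or edge agent takes a reserve good.
\end{enumerate}
At every turn, the agent's favorite remaining good is of the stated kind. All goods are used, so the result is a PO completion $A$.

Agent $s$ holds her favorite good. She therefore envies nobody, and her utility exceeds $v_s(M)/2\ge\mu_s$. Every other agent holds exactly one good, which is acceptable to her. By~\eqref{eq:lex}, she prefers it to $A_s\setminus\{z\}=D$. Since all bundles other than $A_s$ are singletons, $A$ is EF1.

Now fix $i\ne s$. Of the $n$ goods outside $D$, at least one is unacceptable to $i$: a vertex if she is an edge agent, and a token otherwise. Every allocation thus has a bundle with no good acceptable to $i$. By~\eqref{eq:lex}, she values that bundle below $A_i$. Hence $A$ is MMS.

\emph{The absence of a clique gives case (ii).} Suppose that $G$ has no clique of size $\kappa$. Let $A$ be a PO completion, and fix a picking sequence for it. Since $s$ picks $z$, all goods of $D\cup T$ are picked before $z$. Every other agent prefers $z$ to each good of $D$, so $D\subseteq A_s$.

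Suppose, for a contradiction, that every agent $i\ne s$ holds an acceptable good. These goods lie in $V\cup T\cup R$. By~\eqref{eq:count}, the goods of $V\cup T\cup R$ are then distributed one each among the agents other than $s$, and each is acceptable to its holder. In particular, the late agents hold exactly $|V|-\kappa$ vertices, and the tokens are held by $q$ distinct edge agents.

Let $Q$ be the set of the $\kappa$ vertices not held by late agents. A late agent can pick only after $z$ is gone, so every vertex picked before $z$ lies in $Q$. If $a_e$ holds a token, then both endpoints of $e$ are picked before that token, and hence before $z$. Thus $Q$ spans $q$ edges and is a clique, a contradiction.

Consequently, some agent $i\ne s$ ranks every good of $A_i$ below all of $D$. She strictly prefers each single good of $D$ to $A_i$. Since $D\subseteq A_s$, EF$k$ fails for every $k<K$.

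To bound her share, list $D$ as $g_1\succ_i\dots\succ_ig_K$, and let $L_j$ be the set of goods that she ranks below $g_j$. Placing $g_1,\dots,g_n$ in different bundles shows that $\mu_i\ge v_i(g_n)$. By~\eqref{eq:lex}, $v_i(L_{j-1})=v_i(g_j)+v_i(L_j)\ge2v_i(L_j)$ for $2\le j\le K$. Therefore
\[
\mu_i\ge v_i(g_n)>v_i(L_n)\ge2^{K-n}v_i(L_K)\ge2^{K-n}v_i(A_i).
\]
Together with~\eqref{eq:count}, this proves (ii).
\end{proof}

A picking sequence certifies Pareto optimality, and lexicographic maximin shares can be computed in polynomial time~\cite[Proposition~4]{PIV}. Both exact problems are therefore in NP.

\begin{corollary}\label{cor:lex}
For lexicographic valuations, \Comp{EF1+PO} and \Comp{MMS+PO} are NP-complete, even with exactly one frozen good.
\end{corollary}

The number of frozen goods cannot be reduced, since both problems always have a solution when nothing is frozen~\cite{HSVX}.

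\paragraph{Approximate Envy-Freeness without Pareto Optimality.}
The large gap in Theorem~\ref{thm:lex} disappears when PO is dropped.

\begin{theorem}\label{thm:lexalg}
For lexicographic valuations, an EF$(k^*+1)$ completion can be computed in polynomial time.
\end{theorem}

The additive term is optimal unless $\mathrm P=\mathrm{NP}$, because \Comp{EF1} is NP-hard for this class~\cite[Theorem~3]{PIV}. The algorithm computes a matching and then lets agents swap with the pool of unassigned goods, a device familiar from~\cite{CKMS}.

\begin{proof}
For a partial allocation $A$, let $B_i(A)$ be the set of goods that $i$ prefers to every good in $A_i$. In particular, $B_i(A)=M$ if $A_i=\emptyset$. By~\eqref{eq:lex}, an allocation is EF$k$ if and only if $|B_i(A)\cap A_j|\le k$ for all $i\ne j$.

Fix an integer $k\ge0$. Call $i$ \emph{needy} if $|B_i(F)\cap F_j|>k$ for some $j\ne i$. Call $g\in U$ \emph{sufficient} for $i$ if each $F_j$ with $j\ne i$ contains at most $k$ goods that $i$ prefers to $g$. In an EF$k$ completion, every needy agent has a nonempty bundle, whose best good lies in $U$ and is sufficient for her. Thus the needy agents can be matched to distinct sufficient goods.

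Find the least $k\in\{0,\dots,m\}$ for which such a matching exists, so that $k\le k^*$. Add the matched goods to $F$. The resulting partial allocation $A$ has two properties: each agent holds at most one good of $U$, and $|B_i(A)\cap F_j|\le k$ for all $i\ne j$.

While some unassigned good $g$ lies in some $B_i(A)$, give $g$ to $i$ and release her previous good of $U$, if any. This strictly shrinks $B_i(A)$ and leaves the other sets $B_j(A)$ unchanged. Both properties are preserved, and the process stops within $nm$ steps.

The remaining goods lie in no $B_i(A)$. Assign them arbitrarily, which enlarges no $B_i(A)$. Now $B_i(A)\cap A_j$ contains at most $k$ frozen goods and at most one good of $U$. The completion is therefore EF$(k+1)$.
\end{proof}

\section{General Additive Valuations}\label{sec:add}

\paragraph{Fairness with Pareto Optimality.}
For binary and lexicographic valuations, a PO frozen allocation always has a PO completion~\cite{PIV}. For additive valuations, deciding whether it has one is already hard for the second level of the polynomial hierarchy.

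\begin{theorem}\label{thm:sigma}
For additive valuations, \Comp{$p$} is $\Sigma_2^p$-complete when $p$ is any of PO, EF1+PO, Prop1+PO, and MMS+PO. Hardness holds even for two agents and a frozen allocation that is envy-free and PO.
\end{theorem}

We adapt the textbook reduction from \textsc{3SAT} to \textsc{Subset Sum}. As in hardness proofs for testing Pareto optimality (see~\cite{ABLLM}), an improvement will require an exact subset sum. Additional \emph{check} digits force this subset to reproduce the truth assignment chosen by the completion.

\begin{proof}
For membership, guess a completion $A$ and check universally that no allocation dominates it. EF1 and Prop1 can be checked directly. MMS is also a universal condition: $v_i(A_i)\ge\min_jv_i(B_j)$ for every agent $i$ and every completion $B$.

For hardness, let $\varphi(x,y)$ be a 3-CNF formula, where $x=(x_1,\dots,x_r)$ and $r\ge1$. It is $\Sigma_2^p$-complete to decide whether some $x$ makes $\varphi(x,\cdot)$ unsatisfiable~\cite{Sto}.

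\emph{Construction.} We use decimal numbers with one position for each variable, one for each clause, and one additional check position for each $x_t$. Unspecified digits are $0$. Define goods with weights $w$ as follows.
\begin{itemize}
\item Each literal has a good with digit $1$ at its variable and at every clause containing it. The good of the positive literal $x_t$ also has digit $2$ at check position $t$.
\item Each clause has two slack goods, each with digit $1$ at that clause.
\item For $t=1,\dots,r$, the good $u_t$ has digit $1$ at check position $t$.
\end{itemize}
Let $Y$ be the set of literal and slack goods, and let $U=\{u_1,\dots,u_r\}$. Both agents value these goods at their weights. Let $Z$ be the number with digit $3$ at all clause positions and digit $1$ at all variable and check positions.

There are three further goods. The good $f$ has $v_1(f)=Z$ and $v_2(f)=Z+\frac12$. For $i=1,2$, the good $p_i$ is worth $w(Y\cup U)+Z+1$ to agent $i$ and $0$ to the other agent. Set $F_1=\{p_1,f\}$ and $F_2=\{p_2\}\cup Y$.

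Agent $i$ prefers $p_i$ to all other goods combined. Hence $F$ is envy-free, and every completion is EF1, Prop1, and MMS. It suffices to determine when a PO completion exists.

\emph{Pareto improvements.} A completion $A$ is determined by $X=A_1\cap U$. Identify $X$ with the assignment in which $x_t=1$ exactly when $u_t\in X$. We claim that $A$ is dominated if and only if
\begin{equation}\label{eq:sum}
w(S)+w(X')=Z+w(X)\qquad\text{for some }S\subseteq Y,\ X'\subseteq U.
\end{equation}
Given such sets, assign $\{p_1\}\cup S\cup X'$ to agent $1$ and the rest to agent $2$. Agent $1$ keeps her utility, and agent $2$ gains $\frac12$.

Conversely, suppose that $B$ dominates $A$. Each agent $i$ must keep $p_i$. The sum of the utilities strictly increases, so $f\in B_2$. Consider the integer $\Delta=w(B_1\cap(Y\cup U))-w(X)$. Since agent $1$ does not lose, $\Delta\ge Z$. Since agent $2$ does not lose, $\Delta\le Z+\frac12$. Hence $\Delta=Z$, which proves the claim.

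\emph{Reading the digits.} On either side of~\eqref{eq:sum}, the digits in any position sum to at most $5$, so there are no carries. The variable positions say that $S$ contains exactly one literal of each variable, and thus defines an assignment $(x',y)$. The clause positions can be matched by a choice of slack goods exactly when $\varphi(x',y)$ is true. Check position $t$ reads
\[
2x'_t+\mathbf 1[u_t\in X']=1+x_t.
\]
Its unique solution is $x'_t=x_t$, with $u_t\in X'$ exactly when $x_t=0$. Therefore~\eqref{eq:sum} holds if and only if $\varphi(x,\cdot)$ is satisfiable. A PO completion thus exists if and only if some $x$ makes $\varphi(x,\cdot)$ unsatisfiable.

Finally, the argument for~\eqref{eq:sum}, with $U$ removed, shows that a Pareto improvement of $F$ requires $w(S)=Z$ for some $S\subseteq Y$. This is impossible because the check digits of $w(S)$ are even. Hence $F$ is PO.
\end{proof}

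\paragraph{Approximate Envy-Freeness.}
The guarantee of Theorem~\ref{thm:alg} does not extend to general additive valuations. The following padded version of the \textsc{3-Partition} reduction in~\cite{PIV} is proved in Appendix~\ref{app:add}.

\begin{proposition}\label{prop:add}
Fix $\varepsilon\in(0,1)$. For identical additive valuations, with the number of agents part of the input, it is NP-hard to distinguish $k^*=0$ from $k^*>m^{1-\varepsilon}$.
\end{proposition}

\section{Conclusion}

EF1 completion is NP-complete for all three valuation classes, but their approximability differs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best additive error on $k^*$ achievable in randomized polynomial time is $1$ for lexicographic valuations, $\Theta(\sqrt n)$ for binary valuations, and more than $m^{1-\varepsilon}$ for general additive valuations. Corollary~\ref{cor:lex} and Theorem~\ref{thm:sigma} fill the three open completion entries in the table of~\cite{PIV}.

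Theorems~\ref{thm:lex} and~\ref{thm:sigma} use Pareto improvements that move frozen goods, so they do not cover the weaker notion that compares only completions. Theorem~\ref{thm:sigma} also uses exponentially large values. It would be interesting to classify these problems for many agents with values given in unary.

\appendix

\section{Omitted Material from Section~\ref{sec:bin}}\label{app:bin}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Each $T_q$ meets at most eight of the other sets. Greedy coloring therefore divides the sets into at most nine classes, each consisting of pairwise disjoint sets. Cut each class into blocks of $h$ sets, padding its last block with empty sets. There are at most $r/h+9\le10r/h$ blocks.

Let $H\in\{\pm1\}^{h\times h}$ be the Sylvester--Hadamard matrix, so that $H^\top H=hI$. For each block $(T'_1,\dots,T'_h)$ and each row $p$, add to $\mathcal S$ the two sets
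\[
S_p^+=\bigcup_{q:\,H_{pq}=1}T'_q,\qquad S_p^-=\bigcup_{q:\,H_{pq}=-1}T'_q.
\]
This gives at most $20r$ sets. An element occurs in at most three blocks, and it belongs to exactly $h$ of the sets generated by each of them. Every set in $\mathcal S$ is a disjoint union of input sets. It therefore has even size, and it is balanced by any coloring that balances all input sets.

Now take a no-instance and any coloring $\chi$. By averaging, some block has at least $\gamma h/10$ sets with $\chi(T'_q)\ne0$, and hence with $|\chi(T'_q)|\ge2$. For this block, put $y_q=\chi(T'_q)$. Then
\[
\|Hy\|_\infty\ge\frac{\|Hy\|_2}{\sqrt h}=\|y\|_2\ge2\sqrt{\gamma h/10}.
\]
Since $(Hy)_p=\chi(S_p^+)-\chi(S_p^-)$, some set $S\in\mathcal S$ has $|\chi(S)|\ge\sqrt{\gamma h/10}$.
\end{proof}

\section{Omitted Material from Section~\ref{sec:add}}\label{app:add}

\begin{proof}[Proof of Proposition~\ref{prop:add}]
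Let $w_1,\dots,w_{3r}$ be positive integers, given in unary, with sum $rT$ for an integer $T$. It is NP-hard to decide whether they can be divided into $r$ groups of sum $T$~\cite{GJ}. Put $K=(T+3r)^{\lceil1/\varepsilon\rceil}$. Create $r+1$ agents with identical valuations, and unallocated goods of values $Kw_1,\dots,Kw_{3r}$. Agent $r+1$ holds $KT$ frozen goods of value $1$.

If the division exists, assigning the groups to the first $r$ agents gives every bundle value $KT$, so $k^*=0$. Otherwise, in every completion one of the first $r$ agents has utility at most $K(T-1)$. After any $k$ goods are removed from the bundle of agent $r+1$, its value is still at least $KT-k$. Hence $k^*\ge K$. Since $m=KT+3r\le K(T+3r)\le K^{1+\varepsilon}$, we have $m^{1-\varepsilon}<K\le k^*$.
\end{proof}

\end{document}
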